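# TIGHT RECOURSE BOUNDS FOR APPROXIMATION-PRESERVING CONSISTENT CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consistent clustering maintains $k$ good centers while introducing few new ones. Anonymous (2027) converts an offline $\alpha$-approximation for $(k,z)$-clustering into an insertion-only algorithm of quality $(1+\varepsilon)\alpha$. Its recourse per insertion has exponent $2z+1$ in $1/\varepsilon$. We show that the optimal exponent is $z+1$. For small $\varepsilon$ and $k\ge\varepsilon^{-(z+1)}$, inserting and deleting unit points on a high-dimensional integer grid forces $\Omega_z(\varepsilon^{-(z+1)})$ center changes per update on every $(1+\varepsilon)$-approximate trajectory. Insertions alone exclude every smaller exponent, provided the additive term in the recourse bound is $k$ times a polylogarithmic factor. A deterministic conversion attains this exponent, with recourse $O_z(k+\alpha m\varepsilon^{-(z+1)})$ over $m$ updates and no dependence on the aspect ratio. Like the earlier conversion, it uses exact one-center minimization. It also supports deletions at feasible center locations. For unrestricted Euclidean centers in arbitrary dimension, the optimal exponent is $2$ when $z=1$ and $\max\{1+z/2,\,z\}$ when $z>1$. Thus $k$-means has exponent 3 on grids and 2 in continuous space.

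## 1 INTRODUCTION

A clustering of changing data should remain accurate without continually replacing its centers. Lattanzi & Vassilvitskii (2017) measure the second requirement by recourse, which counts center introductions. We consider $(k,z)$-clustering, whose cases $z=1$ and $z=2$ are $k$-median and $k$-means.

Chan et al. (2025) showed that near-optimal cost is compatible with small recourse. Anonymous (2027) strengthened their conversion so that it preserves any offline approximation factor up to $1+\varepsilon$. That work also lowered the exponent of $1/\varepsilon$ in the recourse per insertion from $8z-2$ to $2z+1$.

The correct exponent remained undetermined. Anonymous (2027) proves that its rule for freeing center slots is optimal, but this concerns a single subroutine. Its lower bound on recourse uses one center and has exponent $1/2$.

**Our contributions.** We close this gap, both for finite facility sets and for continuous Euclidean centers.

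The lower bound uses distant unit outliers as its only updates. An outlier needs a center, and the cheapest one to give up is a hub that serves a little demand from each of many clusters. Once the hub closes, the released demand shifts the best center of every such cluster. With a finite facility set, one hub can control $\Theta_z(\varepsilon^{-(z+1)})$ clusters.

The matching conversion keeps the phases and the deletion rule of Anonymous (2027). It replaces multiscale witnesses by a single ball per center, and it shows that centers without a usable ball are cheap to delete. A geometric charging argument then removes all logarithmic factors. In continuous space, convexity lowers the exponent further for every $z>1$.

The lower bounds concern $(1+\varepsilon)$-approximation, which a conversion must deliver when its oracle is exact. They use dimension polynomial in $1/\varepsilon$. The upper bound concerns recourse and makes no claim of fast update time.

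## 2 RELATED WORK

**Insertion-only consistency.** Lattanzi & Vassilvitskii (2017) proved an $\Omega(k\log n)$ bound on total recourse. Fichtenberger et al. (2021) obtained nearly linear dependence on $k$ by freeing slots, matching well-separated centers, and optimizing centers on local balls. Chan et al. (2025) and Anonymous (2027) develop this architecture, and so do we. We borrow the coloring argument in Appendix A and the packing argument in Appendix C from Anonymous (2027).

**Fully dynamic clustering.** Following Bhattacharya et al. (2024), Bhattacharya et al. (2025) maintain a constant approximation with $O(\log^2\Delta)$ amortized recourse at aspect ratio $\Delta$. Our Lemma 4.1 is a near-lossless relative of their double-sided stability lemma. Fan (2026) obtains $O(\log^3\Delta)$ worst-case recourse and distinguishes reference points from serving centers, as we do. Both algorithms have fast update times, but neither gives a near-optimal approximation.

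**Other lower bounds.** Buchbinder et al. (2025) bound recourse relative to the best offline trajectory. Our bounds apply to that trajectory itself. Orthonormal point sets, which we use to build hubs, also appear in coreset lower bounds (Cohen-Addad et al., 2022).

## 3 MODEL AND MAIN RESULTS

Fix $z\ge1$, a metric space $(\mathcal X,d)$, and feasible centers $\mathcal F\subseteq\mathcal X$ with $|\mathcal F|\ge k\ge2$. In the *discrete setting*, $\mathcal F$ is finite. In the *continuous setting*, $\mathcal F=\mathcal X=\mathbb R^D$ with the Euclidean metric. A dataset $P$ is a finitely supported nonnegative weight function, and

$$F_P(C)=\sum_pP(p)\,d(p,C)^z,\qquad \mathrm{OPT}(P)=\min_{C\subseteq\mathcal F,\ 1\le|C|\le k}F_P(C).$$

An update changes the weight of one location. Weights may increase anywhere and may decrease at locations in $\mathcal F$. This covers the model of Anonymous (2027) and the fully dynamic model with $\mathcal F=\mathcal X$. Outputs $C_0,\dots,C_m$ of size at most $k$ have recourse

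$$\Gamma=|C_0|+\sum_{t=1}^m|C_t\setminus C_{t-1}|.$$

A trajectory is *accurate* if every output costs at most $1+\varepsilon$ times the current optimum. As in Anonymous (2027), an *epoch* starts from a dataset supported on $\mathcal F$ with positive optimum. It inserts records at previously unsupported facilities while the optimum at most doubles. Define

$$\theta=\begin{cases}z+1&\text{in the discrete setting, or if }z=1,\\ \max\{1+z/2,\ z\}&\text{in the continuous setting with }z>1.\end{cases}$$

Constants hidden by $O$, $\Omega$, $\Theta$, $\lesssim$, and $\gtrsim$ depend only on $z$.

**Theorem 3.1 (Recourse lower bound).** *There is $\varepsilon_0=\varepsilon_0(z)>0$ such that the following hold in either setting whenever $0<\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-\theta}$.*

*(a) For every $m$, there are an initial dataset and $m$ unit insertions and deletions on which every accurate trajectory has $\Gamma=\Omega(k+m\varepsilon^{-\theta})$.*

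*(b) For every integer $1\le T\le\varepsilon^{-1/20}$, there is an epoch of $m=O(kT^{\theta+4}\varepsilon^{\theta})$ unit insertions on which every accurate trajectory has $\Gamma\ge kT/5$.*

*The datasets are Euclidean multisets in dimension $D\le\varepsilon^{-\theta}$. In the discrete setting, $\mathcal F=\mathcal X=[\Delta]^D$ with $\Delta=O(k^4)$.*

The theorem applies to every accurate trajectory, so randomization and advance knowledge do not help. Let $L$ be one plus the binary logarithm of the aspect ratio of $\mathcal F$.

**Corollary 3.2 (Epoch exponent).** *For fixed $c<z+1$ and $a\ge0$, no algorithm maintains accurate trajectories with recourse $O((k+m\varepsilon^{-c})L^a)$ on all grid epochs.*

The upper bound uses the primitives of Anonymous (2027). These are an offline $\alpha$-approximation oracle, nearest-facility queries, and exact weighted one-center minimization over $\mathcal F$. For continuous $k$-means, the last primitive computes a weighted mean.

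**Theorem 3.3 (Matching conversion).** *In either setting and for $0<\varepsilon\le1$, a deterministic online algorithm using these primitives maintains at most $k$ centers of cost at most $(1+\varepsilon)\alpha\,\mathrm{OPT}$ after every update. It makes at most $m+1$ oracle calls and has*

$$\Gamma=O\big(k+\alpha m\varepsilon^{-\theta}\big).$$

**Corollary 3.4 (Optimal amortized recourse).** *For $\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon_0^{-\theta}$, the optimal amortized recourse of fully dynamic $(1+\varepsilon)$-approximate clustering, over all instances of either setting, is $\Theta(\min\{k,\varepsilon^{-\theta}\})$. This holds for unit updates and for weighted updates.*

Table 1: Guarantees on grid epochs. The first two rows are as stated in Anonymous (2027).

| Conversion | Quality | Recourse | Exponent for $z=1,\ 2$ |
|---|---|---|---|
| Chan et al. (2025) | $(1+\varepsilon)\alpha^2$ | $O(k+\alpha mL^2/\varepsilon^{8z-2})$ | 6, 14 |
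| Anonymous (2027) | $(1+\varepsilon)\alpha$ | $O(kL+\alpha mL/\varepsilon^{2z+1}+mL^2)$ | 3, 5 |
| This work | $(1+\varepsilon)\alpha$ | $O(k+\alpha m/\varepsilon^{z+1})$ | 2, 3 (optimal) |

## 4 TRANSFERABLE DELETION CAPACITY

The *isolation* of a center $c\in C$ is $r_C(c)=d(c,C\setminus\{c\})$. Let $P_c$ be its cluster under fixed tie-breaking. Its *load* is $\mu_c=\mathrm{wt}(P_c)\,r_C(c)^z$, where wt denotes total weight. Write $\Sigma_s(C)$ for the sum of the $s$ smallest loads.

Put $\Lambda=\varepsilon^{1-\theta}\ge1$. The *slack* of a set $V$ of $k$ centers is the largest $s\in\{0,\dots,k\}$ with $\Sigma_s(V)\le\Lambda F_P(V)$.

**Lemma 4.1 (Transfer).** *There is $A=A(z)$ with the following property. Let $V$ have slack at least $9\ell$ for an integer $\ell\ge1$. From any finite $Y\subseteq\mathcal F$ with $|Y|\ge k$, one can remove any prescribed number $j\le\ell$ of centers at additional cost at most*

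$$A\,\frac j\ell\,\Lambda\,\big(F_P(V)+F_P(Y)\big).$$

**Proof idea.** Slack gives a moderately priced solution with fewer centers. Many centers of $Y$ are far from that solution relative to their isolation, so their total load is small. We apply the lemma both to our own solution, to free slots, and to a future optimum, to show that a few updates cannot reduce the optimal cost by much. Appendix A gives the proof.

## 5 SINGLE-SCALE CONVERSION AND RECOURSE ANALYSIS

Set

$$\xi=\varepsilon/10,\qquad \delta=\varepsilon/(10^5z),\qquad \lambda=10^{-4},\qquad Z=\lceil A\alpha\Lambda/\xi\rceil .$$

Oracle solutions are padded to $k$ distinct centers. In the continuous setting with $z>1$, we also *settle* them by Lloyd steps (Lloyd, 1982). Each step replaces every center by an optimal center of its cluster and pads again. We stop as soon as

$$\sum_{v\in V}\min_gF_{P_v}(\{g\})\ge(1-\delta)F_P(V).\tag{1}$$

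Each step multiplies the cost by less than $1-\delta$, so the process terminates with an $\alpha$-approximation. In the other cases, every solution counts as settled.

Each phase stores a snapshot $W=\{w(v):v\in V\}$. A *certified* member of $W$ also stores a scale $\rho$ and a closed ball on whose data it is an optimal center. Bars refer to the preceding phase.

**Algorithm 1: One phase, starting from the current dataset $P$**

1. Compute a settled oracle solution $V$ and its slack $s$.
2. Pair $v\in V$ with $\bar w\in\bar W$ if $d(v,\bar w)\le\lambda\min\{r_V(v),r_{\bar W}(\bar w)\}$. The first phase has no pairs.
3. For a pair, *keep* $w(v)=\bar w$ and its certificate if all four tests pass:
   - (i) $\bar w$ is certified, say with scale $\rho$;
   - (ii) $\rho/16\le r_V(v)\le16\rho$;
   - (iii) no location in its ball has been updated since the preceding phase began;
   - (iv) $d(v,\bar w)\le\delta r_V(v)$.
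4. *Rebuild* every other $v$. Put $\rho=r_V(v)$ and compute an optimal center $g$ for the data in $\mathrm{Ball}(v,\rho/100)$. If $d(v,g)\le\delta\rho$, set $w(v)=g$ and certify it with this ball and scale. Otherwise set $w(v)=v$, uncertified.
5. Put $h=\lfloor s/(9Z)\rfloor$. Output a copy of $W$ with $h$ centers removed, using Lemma 4.1 with $\ell=hZ$ if $h\ge1$.
6. At each of the next $h$ updates, add a nearest facility of the updated location to the output. The following update begins a new phase.

**Loose centers.** A *neighborhood* of $v\in V$ is a set $\mathcal B$ with

$$\mathrm{Ball}(v,r_V(v)/3200)\subseteq\mathcal B\subseteq\mathrm{Ball}(v,r_V(v)/4).$$

Call $v$ *loose* if the data in some neighborhood have an optimal center at distance more than $\delta r_V(v)$ from $v$.

**Lemma 5.1 (Loose load).** *The loose centers of a settled solution $V$ have total load $O(\Lambda F_P(V))$.*

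Consequently there are $O(s+1)$ loose centers, and the phase is long enough to pay for replacing all of them. This lemma determines the exponent $\theta$.

**Changes of scale.** Test (ii) can fail without any nearby update, because a center's isolation depends on the other centers. To count these failures, consider an evolving family of at least two labelled points, which may coincide. A *$\gamma$-nudge* replaces a member $x$ by a new member $x'$ with $d(x,x')\le\gamma\min\{r(x),r(x')\}$. Here the isolations are measured before and after the replacement, respectively. A member *swings* if its isolation takes two values $R>0$ and $R'\le R/8$ during its lifetime.

**Lemma 5.2 (Few swings).** *If a family undergoes $a$ insertions or deletions and $g$ $\gamma$-nudges, at most $3a+6\gamma g$ members swing.*

A failure of test (ii) exhibits a swing, and repairing it takes only a nudge. Since $\gamma$ is small, these repairs cannot sustain a cascade. Appendix B proves both lemmas, and Appendix C proves Theorem 3.3.

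## 6 OUTLIERS AND THE COST OF ACCURACY

Fix an integer $1\le T\le\varepsilon^{-1/20}$. We choose a large constant $K=K(z)$ and then take $\varepsilon$ sufficiently small. All $o(\cdot)$ estimates are uniform in $T$ and $k$. Choose $\eta\in[1000T\varepsilon,2000T\varepsilon]$ with $1/\eta$ an even integer, and $\gamma\in[\varepsilon^{1/4},2\varepsilon^{1/4}]\cap2\eta\mathbb Z$. Put

$$\nu=KT\eta,\qquad\beta=KT\nu,\qquad M=\lfloor4^{-z}\eta^{1-\theta}\rfloor,\qquad N=\Big\lfloor\frac M{KT\beta}\Big\rfloor=\Theta\big(\varepsilon^{-\theta}T^{-\theta-3}\big).$$

Since $\theta\ge3/2$, these choices give

$$T\beta=o(\gamma^2),\quad T^2\gamma=o(1),\quad T=o(\eta^{-1/2}),\quad T=o(M),\quad T^2=o(\varepsilon N).\tag{2}$$

Name the coordinate vectors $e_0,\dots,e_N,f,g_0,\dots,g_T$. Centers lie in the lattice $\mathcal L=\eta f+2\eta\mathbb Z^D$ in the discrete setting, and in $\mathcal L=\mathbb R^D$ in the continuous setting.

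**Sites.** A gadget has *sites* $e_1,\dots,e_N$. The *core* of site $e_i$ consists of $M$ points at each of $e_i\pm\sigma f$. We take $\sigma=\eta$ in the discrete setting or if $z=1$. Otherwise, $\sigma=\sqrt\eta$ for $1<z<2$ and $\sigma=0$ for $z\ge2$. A center at offset $y\in\mathcal L$ from the site serves its core at cost

$$\phi(y)=M\big(\|y-\sigma f\|^z+\|y+\sigma f\|^z\big).$$

Let $\kappa=\min_{\mathcal L}\phi$.

**Lemma 6.1 (Core stiffness).** *We have $\kappa\le1/2$ and $\phi(\pm\eta f)\le\kappa+\eta/2$. For $\|y\|\ge2\eta$,*

$$\phi(y)-\kappa\gtrsim\|y\|\min\{\|y\|/\eta,\ \eta^{-1/2}\}.$$

**Hubs.** For $0\le\tau\le T$, let $q_\tau=(-1)^\tau a_\tau f+\gamma g_\tau$, where $a_\tau$ is a positive odd multiple of $\eta$ chosen so that

$$\|q_\tau\|^z=1+\tau\beta+O(\eta).$$

Then $\|q_\tau-(-1)^\tau f\|=O(\gamma)$. *Group* $\tau$ consists of the *demands* $e_i+q_\tau$, $1\le i\le N$. Each has multiplicity $w_\tau$, where $w_0=1$ and $w_\tau=2$ for $\tau\ge1$. The *hub* $q_\tau$ is at distance exactly one from every demand in its group.

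**Outliers.** Take $J=\lfloor k/(N+T)\rfloor$ gadgets, translated by consecutive multiples of $10e_0$. Since $T\le N$ and $N+T\le k$, we have $JN\ge k/4$. An *outlier* is a unit point of $\mathcal L$ at distance at least $20k^2$ from all other data. Configuration $0$ consists of the gadgets and $k-J(N+T)$ outliers. Configuration $t\le T$ has $tJ$ further outliers.

**Proposition 6.2 (Forced signs).** *In every $(1+\varepsilon)$-approximate solution for configuration $t$, at least $0.9JN$ sites have a unique center within distance $1/5$, with offset $y$ satisfying $(-1)^t\langle y,f\rangle>0$. The optimum is $JN(\kappa+2T+1+o(1))$.*

**Proof idea.** Abandoning a core costs $\Omega(M)$, which exceeds the value of any hub. Configuration $t$ therefore leaves groups $0,\dots,t$ without hub centers. Their demands pull each site's center in the direction $(1-2+2-\cdots)f=(-1)^tf$. Ignoring this pull loses $\Omega(\eta)$ per site, which exceeds the error allowance. Each batch of $J$ outliers thus forces $\Omega(JN)$ new centers. Appendix D gives the complete argument.

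## 7 CONCLUSION

The recourse per update of approximation-preserving clustering has optimal exponent $z+1$ for finite facility sets. Continuous Euclidean centers admit a strictly smaller optimal exponent when $z>1$. Neither bound needs a logarithmic factor, and both hold with deletions at facility locations. The optimal exponent in fixed dimension remains open.

## A DELETION CAPACITY AND ITS TRANSFER

We record three facts about loads. First, suppose $c\in C$ satisfies $d(c,Y)\ge\gamma r_C(c)$. Every $p\in P_c$ then has $\gamma r_C(c)\le d(p,c)+d(p,Y)$, so

$$\mu_c\le(2/\gamma)^z\big(F_{P_c}(C)+F_{P_c}(Y)\big).\tag{3}$$

Second, if $1\le n\le|C|$ and $3j\le n$, one can remove $j$ centers from $C$ at additional cost at most

$$\frac{3j}n\,2^z\big(F_P(C)+\Sigma_n(C)\big).\tag{4}$$

To see this, join each center to a nearest other center. Each component has at most one cycle, so three colors suffice for a proper coloring. One color contains at least $n/3$ of the $n$ lightest centers. Reassigning $P_c$ to the chosen neighbor of $c$ costs at most $2^z(F_{P_c}(C)+\mu_c)$. Among those light centers of one color, remove the $j$ with the smallest such bounds. Their chosen neighbors have other colors and survive.

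Third, if $V$ has slack $s$ and $E\subseteq V$, then

$$\sum_{v\in E}\mu_v\lesssim\Lambda F_P(V)\quad\Longrightarrow\quad|E|\lesssim s+1.\tag{5}$$

Indeed, if $|E|>s$, its load is at least $\frac{|E|}{s+1}\Sigma_{s+1}(V)>\frac{|E|}{s+1}\Lambda F_P(V)$. The strict inequality also covers $F_P(V)=0$.

*Proof of Lemma 4.1.* Apply (4) with $n=9\ell$ to remove $3\ell$ centers from $V$. The remaining set $V'$ has cost $O(\Lambda F_P(V))$. The open balls of radius $r_Y(y)/2$ about the points $y\in Y$ are disjoint, so at least $|Y|-|V'|\ge3\ell$ of them miss $V'$. By (3), $\Sigma_{3\ell}(Y)\lesssim F_P(Y)+\Lambda F_P(V)$. Now apply (4) to $Y$ with $n=3\ell$. □

## B LOOSE CENTERS AND SWINGS

For $z>1$, the Hessian of $\psi=\|\cdot\|^z$ at $x\ne0$ has least eigenvalue at least $z\min\{1,z-1\}\|x\|^{z-2}$. The derivative of $\psi$ along any segment is absolutely continuous. For $u\ne0$, Taylor's formula therefore gives

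$$\psi(x+u)-\psi(x)-\langle\nabla\psi(x),u\rangle\gtrsim\|u\|^2\int_0^1(1-a)\|x+au\|^{z-2}\,da.\tag{6}$$

For $z\ge2$, the right side is $\Omega(\|u\|^z)$, because $\|x+au\|<\|u\|/8$ holds only on an interval of length at most $1/4$.

*Proof of Lemma 5.1.* For each loose $v$, put $r=r_V(v)$ and choose a neighborhood and an optimal center $g$ witnessing looseness. Let $Q$ be the data in this neighborhood, all of which belong to $P_v$. The rest of $P_v$ is at distance at least $r/3200$ from $v$ and contributes $O(F_{P_v}(V))$ to the load. It remains to bound the sum of $\mathrm{wt}(Q)r^z$ over loose centers.

In any metric, $\delta r\le d(p,v)+d(p,g)$ and the optimality of $g$ give

$$\mathrm{wt}(Q)(\delta r)^z\le2^zF_Q(\{v\}).$$

Summing proves the lemma in the discrete setting and for $z=1$.

In the remaining case, let $v'$ be the point on the segment from $v$ to $g$ at distance $\delta r$ from $v$. The function $\Psi(x)=F_Q(\{x\})$ is convex and is minimized at $g$. Hence $\langle\nabla\Psi(v'),v-v'\rangle\ge0$.

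For $z\ge2$, put $Q'=Q$. For $1<z<2$, let $Q'$ be the part of $Q$ within distance $\sqrt\delta\,r$ of $v$. In this case its points stay within $2\sqrt\delta\,r$ of every point of the segment $[v',v]$, so each has Taylor remainder $\Omega((\delta r)^2(\sqrt\delta\,r)^{z-2})$ in (6). All other remainders are nonnegative. In both cases,

$$\Psi(v)-\Psi(v')\gtrsim\delta^\theta\,\mathrm{wt}(Q')\,r^z.$$

Outside the neighborhood, moving to $v'$ multiplies distances by at most $1+3200\delta$. This loses $O(\delta F_{P_v}(V))$. By (1), the net gain over all clusters is at most $\delta F_P(V)$. Thus $\sum\mathrm{wt}(Q')r^z\lesssim\delta^{1-\theta}F_P(V)$.

Finally, for $1<z<2$, the points of $Q$ outside $Q'$ contribute at most $\delta^{-z/2}F_{P_v}(V)$ to the load, and $z/2=\theta-1$. □

*Proof of Lemma 5.2.* First count members whose isolation falls from $R>0$ to at most $R/8$, and fix one such time interval for each. During its interval, a member receives $8/R$ times every decrease in $\min\{r,R/4\}$, where $r$ is its current isolation. Each member receives at least one unit. Deletions pay nothing.

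Consider an insertion or nudge that creates $x'$. Let $y_1,\dots,y_n$ be the members it pays, with starting isolations $R_1\le\dots\le R_n$. The new isolation of $y_i$ is $d(y_i,x')<R_i/4$. For $i<j$, both members were present when the later of their intervals began. Therefore

$$R_i\le d(y_i,y_j)<(R_i+R_j)/4.$$

It follows that $R_j>3R_i$, so $\sum_iR_1/R_i\le3/2$.

For an insertion, the decrease at $y_1$ is at most $R_1/4$. The same bound holds at every other $y_i$, whose previous isolation was at most $d(y_i,y_1)\le d(y_i,x')+R_1/4$. The total payment is at most $\sum_i2R_1/R_i\le3$.

For a nudge of $x$, each decrease is at most $d(x,x')\le\gamma\,d(x',y_1)\le\gamma R_1/4$. The total payment is at most $3\gamma$.

To count members whose isolation rises, reverse time. This exchanges insertions with deletions and preserves nudges. Adding the two bounds proves the lemma. □

## C PROOF OF THE CONVERSION THEOREM

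If every point of a set moves by at most $\gamma$ times its isolation, all pairwise distances change by factors in $[1-2\gamma,1+2\gamma]$. Since $d(v,w(v))\le\delta r_V(v)$, the snapshot has $k$ distinct members. The pairs in step 2 form a matching because $\lambda<1/2$.

**Lemma C.1 (Snapshot quality).** *If a pair $(v,\bar w)$ passes tests (i) and (ii), its stored ball is a neighborhood of $v$. The balls stored in $W$ are disjoint, and $F_P(W)\le(1+\xi)F_P(V)$.*

*Proof.* The stored ball has radius $\rho/100$. Its center is within $\delta\rho+\lambda r_V(v)\le17\lambda\rho\le\rho/200$ of $v$. It therefore contains $\mathrm{Ball}(v,\rho/200)$ and lies in $\mathrm{Ball}(v,3\rho/200)$. Test (ii) makes it a neighborhood. Newly built balls are also neighborhoods, and neighborhoods of different centers are disjoint.

A certified $w(v)$ is optimal on the current data in its ball. Outside the ball, $d(p,w(v))\le(1+3200\delta)d(p,v)$. An uncertified $w(v)$ equals $v$. Sum over the clusters of $V$ and use $(1+3200\delta)^z\le1+\xi$. □

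**Lemma C.2 (Approximation).** *Every output costs at most $(1+\varepsilon)\alpha$ times the current optimum.*

*Proof.* Lemma C.1 covers $h=0$. For $h\ge1$, Lemma 4.1 removes up to $h$ centers from any set $Y$ of at least $k$ facilities, at additional cost at most

$$(\xi/\alpha)\big(F_P(V)+F_P(Y)\big).\tag{7}$$

The first output of the phase thus has cost at most $(1+4\xi)\alpha\,\mathrm{OPT}(P)$ on $P$.

Let $P'$ be a dataset in this phase, and let $U$ be the set of at most $h$ locations updated so far. Let $\Pi$ be the set of nearest facilities chosen for them. Put

$$b=\sum_{p\in U}\big(P'(p)-P(p)\big)\,d(p,\mathcal F)^z.$$

Weights outside $\mathcal F$ never decrease, so $b\ge0$. Every center set $Y\supseteq\Pi$ satisfies $F_{P'}(Y)=F_P(Y)+b$.

Take $Y$ to be the union of $\Pi$ and an optimal solution for $P'$ padded to size $k$. Then $F_P(Y)\le\mathrm{OPT}(P')-b$. Reducing $Y$ to $k$ centers by (7) gives

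$$\mathrm{OPT}(P)\le(1+\xi)\big(\mathrm{OPT}(P')-b\big)+\xi\,\mathrm{OPT}(P).$$

The current output contains the first output and $\Pi$. Its cost is therefore at most

$$(1+4\xi)\frac{1+\xi}{1-\xi}\,\alpha\big(\mathrm{OPT}(P')-b\big)+b\le(1+\varepsilon)\alpha\,\mathrm{OPT}(P').\qquad\square$$

After the first phase, call a rebuild a *scale rebuild* if its center is paired, passes (i), and fails (ii). Call the others *ordinary*. Let $u=\bar h+1$ be the number of updates since the preceding phase began.

**Lemma C.3 (Ordinary rebuilds).** *A phase makes $O(s+\bar s+u)$ ordinary rebuilds.*

*Proof.* We first count paired centers by their first failed test. A partner failing (i) was a loose center of $\bar V$. A pair that passes (i)–(iii) and fails (iv) has a loose $v$, by Lemma C.1. Lemma 5.1 and (5) bound these cases by $O(s+\bar s+1)$. At most $u$ pairs fail (iii), since the old balls are disjoint.

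Suppose $n$ centers in each of $V$ and $\bar W$ are unpaired. Call a center $x$ of either set *far* if its distance to the other set is at least $\lambda r(x)/4$, with isolation measured in its own set. Consider an unpaired $x$ that is not far, and its nearest center $y$ in the other set. Failure to pair implies $\lambda r(y)<d(x,y)$, so $r(y)<r(x)/4$. The open ball of radius $r(x)/2$ about $x$ therefore contains two centers of the other set. The corresponding ball of a paired center contains at least one. These balls are disjoint within each set, so at most $n/2$ of its unpaired centers are not far. Each set has at least $n/2$ far centers.

Suppose $F_P(V)\ge F_{\bar P}(\bar V)$. Discard the at most $u$ far centers of $V$ whose clusters contain an updated location. On the remaining clusters the two datasets agree. By (3), their total load is $O(F_P(V)+F_{\bar P}(\bar W))=O(F_P(V))$. Hence $n\lesssim s+u$ by (5).

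Otherwise, consider the far centers $w(\bar v)\in\bar W$. Each satisfies

$$d(\bar v,V)\ge\big(\lambda(1-2\delta)/4-\delta\big)r_{\bar V}(\bar v)\ge\lambda r_{\bar V}(\bar v)/8.$$

Discard the at most $u$ clusters of $(\bar P,\bar V)$ containing an updated location. The remaining such centers have total load $O(F_{\bar P}(\bar V)+F_P(V))=O(F_{\bar P}(\bar V))$. Hence $n\lesssim\bar s+u$. □

*Proof of Theorem 3.3.* Let $B$ and $G$ count all ordinary and scale rebuilds. Regard each rebuilt center as a new labelled member. Transform $\bar W$ into $W$ in three stages. First insert the ordinary rebuilds. Then delete their old partners and the unpaired old members. Finally perform the scale rebuilds one at a time. Over the whole run, the first two stages use $2B$ insertions and deletions.

Throughout the third stage, the family consists of one member within $\lambda r_V(v)$ of each $v\in V$. Its isolation is within a factor $1\pm2\lambda$ of $r_V(v)$. Each replacement moves it by at most $2\lambda r_V(v)$ and is therefore a $3\lambda$-nudge.

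A member replaced in this stage had isolation within a factor $1\pm2\lambda$ of $\rho$ in the snapshot where it was built. Since (ii) fails and $16(1-2\lambda)/(1+2\lambda)>8$, it swings. Lemma 5.2 gives $G\le6B+18\lambda G$, so $G\le7B$.

A completed phase accounts for $h+1$ updates and has $s<9Z(h+1)$. The last phase has $s\le k$. Summing Lemma C.3 gives $B=O(k+Zm)$.

Step 6 adds at most $m$ centers in total. Reopening snapshot centers that step 5 removed in the preceding phase adds at most another $m$. Thus

$$\Gamma\le k+2m+B+G=O\big(k+\alpha m\varepsilon^{-\theta}\big).$$

There is one oracle call per phase, and Lemma C.2 gives the quality guarantee. □

## D PROOF OF THE LOWER BOUND

*Proof of Lemma 6.1.* Suppose first that $\sigma=\eta$. Every lattice offset is at distance at least $2\eta$ from one of $\pm\eta f$. For continuous $z=1$, the two distances sum to at least $2\eta$. In either case, $\kappa=\phi(\pm\eta f)=M(2\eta)^z\le1/2$. Convexity gives $\phi(y)\ge2M\|y\|^z$. For $\|y\|\ge2\eta$, it follows that $\phi(y)-\kappa\ge M\|y\|^z\gtrsim\|y\|/\eta$.

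For continuous $z\ge2$, we have $\kappa=0$ and $\phi(y)=2M\|y\|^z$. This is at most $\eta/2$ at $\pm\eta f$. It is $\Omega(\|y\|^2/\eta)$ for $\|y\|\ge\eta$.

For continuous $1<z<2$, we have $\kappa=\phi(0)=2M\sigma^z\le1/2$. Concavity of $x\mapsto x^{z/2}$ gives $\phi(\pm\eta f)\le\kappa(1+\eta)^{z/2}\le\kappa+\eta/2$. Since $\nabla\phi(0)=0$, inequality (6) yields

$$\phi(y)-\kappa\gtrsim M\sigma^{z-2}\|y\|^2\gtrsim\|y\|^2/\eta\qquad\text{for }\|y\|\le\sigma.$$

By convexity, $(\phi(y)-\kappa)/\|y\|$ is nondecreasing along rays. This covers $\|y\|>\sigma$. □

Fix a configuration $t$. For $S\subseteq\{0,\dots,T\}$, give group $\tau$ the *cap* $\chi_\tau=1$ if $\tau\in S$, and $\chi_\tau=(1+\gamma^2/4)^{z/2}$ otherwise. Define

$$E_S(y)=\sum_{\tau=0}^Tw_\tau\min\{\chi_\tau,\ \|y-q_\tau\|^z\}.$$

This function is $O(T)$-Lipschitz. Put

$$S^*=\{t+1,\dots,T\},\qquad v=\min_{y\in\mathcal L}\big(\phi(y)+E_{S^*}(y)\big),\qquad\pi=(2t+1)\beta.$$

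The quantity $\pi$ acts as the price per site of opening a hub.

**Lemma D.1 (One site).** *We have $v=\kappa+2T+1+o(1)\le4T$, and the optimum of configuration $t$ is at most $JNv$. For every $S$ and $y\in\mathcal L$,*

$$\phi(y)+E_S(y)+\pi\big(|S|-|S^*|\big)\ge v+\frac\eta4\,\mathbf 1\big[(-1)^t\langle y,f\rangle\le0\big].\tag{8}$$

*Proof.* For $\|y\|\ge\nu$, Lemma 6.1 and (2) give $\phi(y)-\kappa\ge cKT\|y\|$. Neither $c>0$ nor the Lipschitz bound for $E_S$ depends on $K$. For large $K$, it follows that

$$\phi(y)+E_S(y)\ge\kappa+E_S(0)-\begin{cases}0&\text{if }\|y\|\ge\nu,\\ \beta/4&\text{if }\|y\|<\nu.\end{cases}\tag{9}$$

For $\|y\|\le\nu$, we have $\|y-q_\tau\|^z=1+\tau\beta+O(\nu)$, with a constant independent of $K$. This exceeds $1$ for $\tau\ge1$, and it is below the larger cap by (2). On this ball, $E_{S^*}$ therefore charges the actual distance cost for groups $\tau\le t$ and a constant for the others. Since $\sum_{\tau\le t}(-1)^\tau w_\tau=(-1)^t$, its gradient is within $O(T\gamma)$ of $-z(-1)^tf$. Using $T\gamma\nu=o(\eta)$, we obtain

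$$E_{S^*}(y)=E_{S^*}(0)-z(-1)^t\langle y,f\rangle+o(\eta)\qquad\text{for }\|y\|\le\nu.\tag{10}$$

Write $v_0=\kappa+E_{S^*}(0)$. Taking $y=(-1)^t\eta f$ and applying Lemma 6.1 gives $v\le v_0-\eta/3$. By (9), $v\ge v_0-\beta/4$, and a minimizer $y^*$ has $\|y^*\|<\nu$. Also $v_0=\kappa+2T+1+O(T^2\beta)$, which proves the estimate of $v$.

Open the outliers, the hubs in $S^*$ in every gadget, and a center at offset $y^*$ from every site. These $k$ centers have cost at most $JNv$.

For $S=S^*$, the left side of (8) is at least $v$ by definition. If also $(-1)^t\langle y,f\rangle\le0$, then (9) and (10) bound it below by $v_0-o(\eta)\ge v+\eta/4$.

For general $S$,

$$E_S(0)+\pi|S|=2T+1+\sum_{\tau\notin S}2\tau\beta+\sum_{\tau\in S}(2t+1)\beta+O(T\eta).$$

The two sums are jointly minimized at $S^*$, and every other set adds at least $\beta$. For large $K$, the error terms for $S$ and $S^*$ total at most $\beta/4$. By (9), the left side of (8) is then at least $v_0+\beta/2$ whenever $S\ne S^*$. □

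*Proof of Proposition 6.2.* Let $C$ be a $(1+\varepsilon)$-approximate solution. Its cost is at most $8TJN\le8k^2$. Each outlier therefore has its own center within distance $8k^2$, and these centers are far from all gadgets. Reserve one for each outlier.

For each site with a center within distance $1/5$, choose one such center as its *owner*. Let $b$ be the number of sites without owners. Call all remaining centers *free*. There are at most $J(T-t)+b$ of them.

A site is *regular* if it has an owner and no free center within distance $2/5$. Distinct sites are at least $\sqrt2$ apart, so at most $JT+2b$ sites are irregular. Since $\sigma\le1/10$, the core of a regular site is served by its owner. The core of a site without an owner costs at least $2M\,10^{-z}$.

**Savings from free centers.** Write a center as $x=x^\parallel+x^\perp$, where $x^\parallel$ is its projection onto the span of $e_1,\dots,e_N$. Call a group *open* if some free center has $x^\perp$ within distance $\gamma/2$ of its hub. Distinct hubs are at least $\sqrt2\gamma$ apart. The sets $S_j$ of open groups in the gadgets $j=1,\dots,J$ therefore satisfy

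$$\sum_j\big(|S_j|-|S^*|\big)\le b.\tag{11}$$

Give the groups in gadget $j$ the caps determined by $S_j$. For a free center $x$ and a group with cap $\chi$ and demands $p_1,\dots,p_N$, orthogonality gives

$$\chi^{2/z}-\|x-p_i\|^2\le1-\|x^\parallel-e_i\|^2.$$

The squared distances from any point to $n'$ orthonormal vectors sum to at least $n'-1$. Hence the positive parts of the right side sum to at most one. For $0\le u\le a$, we have $a^z-u^z\le za^{z-2}(a^2-u^2)$. Thus

$$\sum_i\big(\chi-\|x-p_i\|^z\big)_+=O(1).$$

A free center is within distance two of demands in at most one gadget. It therefore saves $O(T)$ in total relative to the caps.

**Total cost.** Owners of other sites are at distance more than $3/2$ from a site's demands, so they cannot improve on the caps. Apart from the savings just bounded, a regular site in gadget $j$ with owner offset $y$ costs at least $\phi(y)+E_{S_j}(y)$.

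Add $\pi(|S_j|-|S^*|)$ to the cost of every site in gadget $j$. By (11), this adds at most $\pi Nb\le3Mb/K$ in total. Apply (8) to the regular sites, and let $n$ count those with $(-1)^t\langle y,f\rangle\le0$. An irregular site falls short of $v$ by at most $v+\pi T=O(T)$ before its core cost is counted. We obtain

$$F(C)\ge JNv+\frac{n\eta}4+\Big(2\cdot10^{-z}-\frac3K\Big)Mb-O(T)(JT+b),$$

where $F$ is the cost in configuration $t$. For large $K$, the estimates $T=o(M)$ and $T^2=o(\varepsilon N)$ now give

$$F(C)\ge JNv+(n+b)\eta/4-\varepsilon JN.\tag{12}$$

Applying (12) to an optimal solution and using Lemma D.1 proves the estimate of the optimum.

In general, $F(C)\le JNv+4T\varepsilon JN$. Since $\eta\ge1000T\varepsilon$, inequality (12) yields $n+b\le JN/50$. At most $n+JT+2b\le0.1JN$ sites are irregular or have the wrong sign. □

*Proof of Theorem 3.1.* Consider accurate outputs for two consecutive configurations, in either order. By Proposition 6.2, at least $0.8JN$ sites have a unique nearby center in both outputs, with opposite signs. Passing between the outputs therefore introduces at least $0.8JN\ge k/5$ centers.

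For (b), pass through configurations $0,\dots,T$. This takes

$$m=TJ\le Tk/N=O\big(kT^{\theta+4}\varepsilon^\theta\big)$$

unit insertions at new locations. The optimum is positive and grows by a factor $1+o(1)$, so the sequence is an epoch.

For (a), take $T=1$ and alternately insert and delete the same batch of $J$ outliers. Including initialization,

$$\Gamma\ge0.8JN\big(1+\lfloor m/J\rfloor\big)\ge\max\{k/5,\ 0.8\,mN\},$$

and $N=\Theta(\varepsilon^{-\theta})$.

The dimension is $N+T+3\le\varepsilon^{-\theta}$. In the discrete setting, all data lie in $\mathcal L$. Placing the outliers along a coordinate line puts the data and the solutions from Lemma D.1 in a cube of side $O(k^3)$. Restrict $\mathcal L$ to this cube, translate, and scale by $1/(2\eta)\le k$. The result is $[\Delta]^D$ with $\Delta=O(k^4)$. □

*Proofs of Corollaries 3.2 and 3.4.* For Corollary 3.2, apply Theorem 3.1(b) with $k=\lceil\varepsilon^{-\theta}\rceil$ and $T=\lfloor\varepsilon^{-\zeta}\rfloor$, where $\zeta=\min\{1/20,(\theta-c)/(\theta+4)\}>0$. Then $m\varepsilon^{-c}=O(k)$ and $L=O(\log(1/\varepsilon))$. The proposed bound is $O(k\log^a(1/\varepsilon))$, which is less than $kT/5$ for small $\varepsilon$.

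For the upper bound in Corollary 3.4, use Theorem 3.3 with an exact oracle, and note that no update introduces more than $k$ centers. For the lower bound, apply Theorem 3.1(a) with accuracy $\max\{\varepsilon,k^{-1/\theta}\}\le\varepsilon_0$ and let $m\to\infty$. Building the initial multiset by unit insertions adds only a fixed number of updates. □
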